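# A Kraft Formula for Hierarchical Associative Memory on High-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic Associative Memory Networks (HAMNs) were designed for hierarchical data, yet their capacity theory counts unrelated patterns. We determine how much room a whole hierarchy needs. A hierarchy is a finite rooted tree in which each branching $v$ must survive Brownian cue noise of size $\sigma_v$, with coarse branchings at least as robust as fine ones. For a curvature parameter $c\ge0$, put $\tau_v=(1-e^{-c\sigma_v^2})/c$, set $Q=0$ at the leaves, and solve
$$(Q_v+\tau_v)^{d/2}=\sum_{w\text{ child of }v}(Q_w+\tau_v)^{d/2}$$
up to the root $o$. We prove that, as the dimension $d\to\infty$, the least storage radius $R$ satisfies $\sinh^2(\sqrt c\,R)/c+\tau_o\sim Q_o+\tau_o$. The lower bound covers every retrieval rule on every complete $d$-manifold with $\mathrm{Ric}\ge-(d-1)c$. A cascade of softmax look-ups attains it in constant curvature $-c$. The shape and depth of the tree are arbitrary. We assume at most $e^{d^{3/2}}$ leaves and $\log(\max\tau_v/\min\tau_v)=o(\sqrt{d/\log d})$. The main tool is an entropy power inequality that holds in every dimension under a Ricci lower bound alone.

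## 1. Introduction

An associative memory for a taxonomy should fail gradually. A slightly corrupted cue should retrieve the right species, and a badly corrupted one should still retrieve the right family. Modern Hopfield networks store exponentially many patterns (Ramsauer et al., 2021; Lucibello & Mézard, 2024), but a count of patterns does not say which such nested requirements can be met together.

Hao et al. (2026) moved Hopfield retrieval to hyperbolic space. They proposed a *hierarchy-sensitivity hypothesis*: negative curvature helps on deep hierarchies and changes little on weak ones. Their support for it is experimental. Their theorems, a packing bound and an $e^{\Omega(d)}$ bound for independent random patterns, contain no tree. They also leave geometries other than constant curvature open.

This raises two questions. Which hierarchies can be recalled from a ball of a given radius? Could another geometry, or another retrieval rule, do better? Bounding each level separately cannot answer them, because all levels compete for the same room. Section 4 shows that such bounds can miss a factor proportional to the depth.

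We answer both questions for Brownian cue noise in high dimension. Our contributions are:

- **A formula for the least radius.** One leaf-to-root recursion gives the answer for trees of arbitrary shape, within the ranges of size and noise stated in Corollary 3.3.
- **A limit for every geometry with a given Ricci lower bound.** Below the predicted radius, some memory is recalled with vanishing probability under every retrieval rule (Theorem 3.1). Slightly above it, hyperbolic space recalls every memory without knowing the noise level (Theorem 3.2).
- **An entropy power inequality on manifolds** (Theorem 3.4). It needs no group structure, injectivity radius or volume lower bound.
- **A provable form of hierarchy sensitivity.** We exhibit depth-$L$ hierarchies in which each level alone needs bounded radius. Together, the levels need radius of order $\sqrt L$ when $\mathrm{Ric}\ge0$, and of order $\log L$ in hyperbolic space.

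## 2. Preliminaries

### 2.1. Hyperbolic Associative Memory Networks

Let $\mathbb H^d_c$ be the simply connected space of curvature $-c$, with $\mathbb H_0^d=\mathbb R^d$. For $c>0$, a HAMN gives a key $k$ a softmax weight proportional to $\exp(-\theta\cosh(\sqrt c\,\mathrm{dist}(y,k)))$ at the cue $y$. By a **look-up** we mean selecting the key of largest weight. The result does not depend on $\theta>0$. For $c=0$, a look-up selects the largest dot product.

### 2.2. Hierarchies, Noise and Recall

**Hierarchy.** A hierarchy $T$ is a finite tree with root $o$ and $N\ge2$ leaves. Each internal node $v$ has at least two children and a tolerance $\sigma_v>0$. Tolerances do not increase away from the root. The *hierarchical distance* between distinct leaves is $\varrho(i,j)=\sigma_{i\wedge j}$, where $i\wedge j$ is their lowest common ancestor, and $\varrho(i,i)=0$.

**Noise.** Let $\mathcal M$ be a complete connected Riemannian manifold without boundary, of dimension $d\ge2$, and let $P_t=e^{t\Delta/d}$. A cue for $x$ at noise level $\sigma$ has law $\delta_xP_{\sigma^2/2}$. In $\mathbb R^d$ this is Gaussian noise of mean squared length $\sigma^2$.

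**Recall.** A memory of radius $R$ places each leaf $i$ at a point $x_i$ of a closed ball $\bar B(p,R)\subset\mathcal M$. It **recalls $T$ with confidence $\delta$** if, for every $\sigma>0$, some measurable rule $\phi_\sigma$ from $\mathcal M$ to the leaves satisfies
$$\Pr\big[\varrho(i,\phi_\sigma(Y))<\sigma\big]\ge\delta\qquad\text{for every leaf }i,$$
where $Y$ is a cue for $x_i$ at level $\sigma$. Thus the hierarchical error must stay below the noise.

We write
$$S_c(R)=\frac{\sinh^2(\sqrt c\,R)}c,\qquad \tau_v=\frac{1-e^{-c\sigma_v^2}}c,\qquad \lambda=1+\log\frac{\tau_o}{\min_v\tau_v}.$$
At $c=0$ these mean $S_0(R)=R^2$ and $\tau_v=\sigma_v^2$.

## 3. Methodology

### 3.1. The Kraft Recursion

Set $Q_i=0$ at the leaves. At an internal node $v$, define $Q_v$ by
$$\sum_{w\text{ child of }v}\left(\frac{Q_w+\tau_v}{Q_v+\tau_v}\right)^{d/2}=1.\tag{1}$$
As in Kraft's inequality for prefix codes, each child takes a share of its parent's room.

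**Theorem 3.1 (Lower bound in every geometry).** *Let $c\ge0$, $d\ge2$ and $\mathrm{Ric}_{\mathcal M}\ge-(d-1)c$. Let $T$ be any hierarchy and $0<\eta\le1$. If a memory of radius $R$ in $\mathcal M$ recalls $T$ with confidence $\delta\ge\exp(-\eta^3d/\lambda)$, then*
$$S_c(R)+\tau_o\ \ge\ e^{-6\eta}(Q_o+\tau_o).$$

**Theorem 3.2 (Attainment in constant curvature).** *There are absolute constants $d_0,K$ with the following property. Let $d\ge d_0$, $c\ge0$ and $\varepsilon=2\sqrt{\log d/d}$. Let $T$ be a hierarchy with $\log N\le d^{3/2}$ and $\eta:=\sqrt{\lambda\varepsilon}\le1$. Then some memory in $\mathbb H_c^d$ with*
$$S_c(R)+\tau_o\ \le\ e^{14\eta}(Q_o+\tau_o)$$
*recalls $T$ with confidence $1-K\varepsilon$. A single cascade of look-ups serves as $\phi_\sigma$ for all $\sigma$. Its keys lie in $\mathbb H_c^{d+1}\supset\mathbb H_c^d$.*

Taking $\eta=(\lambda\log(1/\delta)/d)^{1/3}$ in Theorem 3.1 makes the two bounds meet.

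**Corollary 3.3 (The least radius).** *Fix $\delta\in(0,1)$. Consider hierarchies with $d\to\infty$, $\log N\le d^{3/2}$ and $\lambda=o(\sqrt{d/\log d})$. Let $R^*$ be the infimum of the radii that allow recall with confidence $\delta$, over all $d$-manifolds with $\mathrm{Ric}\ge-(d-1)c$. Then*
$$S_c(R^*)+\tau_o=(1+o(1))(Q_o+\tau_o).$$
*The same formula holds for the infimum over $\mathbb H_c^d$ alone.*

Theorems 3.1 and 3.2 are proved in Appendices B and C.

### 3.2. Entropy Power Design

The lower bound needs a notion of the size of a noisy cluster. Sizes must add up for distinguishable clusters, and they must grow at a definite rate with the noise. In $\mathbb R^d$, Shannon's entropy power does both. On manifolds it does not: on a small flat torus, entropy soon stops growing. We therefore measure a cluster against heat kernels issued from the reference point $p$, and optimize over their age.

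Rescale to $c=1$ and put $\tau(t)=1-e^{-2t}$. For $C>1$ and $0<s\le\log C$, let $k\ge1$ be the unique solution of
$$\cosh ks+\varsigma=C,\qquad\text{where }\varsigma=\frac{\sinh ks}k,$$
and set
$$W(C,s)=\frac{(k^2+1)s}4+\frac12\log(2\varsigma).\tag{2}$$
Fix $C_0>\cosh R$ and write $q_s=\delta_pP_s$. For a finitely supported probability measure $\mu$ on $\bar B(p,R)$, define
$$\mathcal H_\mu(t)=\inf_{0<s\le t+\log C_0}\Big[W(C_0e^t,s)-\tfrac1d\,\mathrm{KL}(\mu P_t\,\|\,q_s)\Big],\qquad \mathcal N_\mu(t)=e^{2\mathcal H_\mu(t)-2t}.\tag{3}$$

**Theorem 3.4 (Entropy power inequality).** *Suppose $d\ge2$ and $\mathrm{Ric}\ge-(d-1)$. For measures as above and $t>0$:*

1. *$0<\mathcal N_\mu(t)\le C_0^2-1+\tau(t)$.*
2. *Let $\mu=\sum_j\pi_j\mu_j$. Draw $U\sim\pi$ and then $Y\sim\mu_UP_t$. With $I$ denoting mutual information,*
$$\tfrac d2\log\mathcal N_\mu(t)\ \ge\ I(U;Y)+\sum_j\pi_j\,\tfrac d2\log\mathcal N_{\mu_j}(t).$$
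3. *The function $t\mapsto\mathcal N_\mu(t)-\tau(t)$ is nonnegative and nondecreasing.*

The proof is in Appendix A. Part 2 produces the sum in (1). Part 3 carries the size of a subtree from its own noise level to that of its parent. Part 1 compares the root with the radius.

### 3.3. Memory Encoding and Retrieval

The construction uses the hyperboloid model and places all leaves at radius $R$. A cue displaced by a distance $\rho$ then points in nearly the direction that Euclidean noise of length $\tanh\rho$ would produce. For Brownian noise, $\tanh^2\rho$ is essentially at most $\tau(t)$.

We first merge adjacent branchings of nearly equal tolerance. Each remaining node receives a sphere, and its children receive subspheres of it. Retrieval starts at the root and performs one look-up among the children of the current node, until it reaches a leaf.

## 4. Consequences for Hierarchy Sensitivity

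### 4.1. Balanced trees

Suppose that all nodes at each level have the same number of children. Let level $k$ have $N_k$ nodes, created by branchings with a common value $\tau_k$. Then (1) gives
$$Q_o=\sum_{k=1}^L\tau_k\big(N_k^{2/d}-N_{k-1}^{2/d}\big),\qquad N_0=1.\tag{4}$$
The costs of the levels add.

### 4.2. Deep hierarchies

Fix $\sigma>0$ and $c>0$. Take $N_k=2^{kd}$ and tolerances $\sigma_k=2^{1-k}\sigma$. Storing level $k$ alone costs $\tau_k(4^k-1)<4\sigma^2$, whatever $k$ is. By (4), the whole tree costs $3L\sigma^2$ in the flat case. In curvature $-c$ it costs $3L\sigma^2-O(1)$, since $0\le\sigma_k^2-\tau_k\le c\sigma_k^4/2$.

Let $L\to\infty$ with $L=o(\sqrt{d/\log d})$. Corollary 3.3 gives
$$R^*\sim\sigma\sqrt{3L}\quad\text{over all manifolds with }\mathrm{Ric}\ge0,\qquad R^*=\frac{\log L}{2\sqrt c}+O(1)\quad\text{in }\mathbb H_c^d.$$

### 4.3. Weak hierarchies and large noise

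Let $Q^{\rm flat}$ be the root value at $c=0$. By Lemma B.1,
$$(1-c\sigma_o^2/2)\,Q^{\rm flat}\le Q_o\le Q^{\rm flat}.$$
The radii predicted by $S_c(R)=Q_o$ and by $R^2=Q^{\rm flat}$ therefore agree to first order when $c\sigma_o^2$ and $cQ^{\rm flat}$ are small.

At the other extreme, $\tau_v<1/c$ gives $Q_o\le(N^{2/d}-1)/c$. The predicted hyperbolic radius thus satisfies $\cosh(\sqrt c\,R)\le N^{1/d}$, however large the noise is.

**Takeaway.** Depth can create an unbounded advantage even when every single level is cheap. The deciding quantity is the accumulated cost $Q_o$, which great width can also make large.

## 5. Related Work

**Associative memory on manifolds.** Besides Hao et al. (2026), Wu et al. (2026) give sufficient conditions for hyperbolic recall under pattern separation and small noise. Balasubramanian & Shi (2026) derive retention thresholds for Epanechnikov energies on manifolds. These results concern particular networks and one level of recall. Hierarchical Hopfield models without curvature are analysed by Heydenreich et al. (2026) and Cowsik & Sriram (2026). Sarkar (2011) and Sala et al. (2018) study the distortion of tree embeddings in hyperbolic space.

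**Information theory.** The closest predecessor is the Gaussian broadcast channel. For $\mathcal M=\mathbb R^d$, formula (4) describes its capacity region. Cover (1972) achieved that region by superposition coding, and Bergmans (1974) proved the converse from the entropy power inequality (Shannon, 1948; Stam, 1959). We follow their overall plan. Our replacement for Fano's inequality adapts the reverse hypercontractivity method of Liu et al. (2020). The extra key coordinate is the device of Bachrach et al. (2014).

**Heat flow under curvature bounds.** Our analytic input is the local logarithmic Sobolev inequality of Bakry, Bolley & Gentil (2017), which extends Bakry & Ledoux (2006). Log-Harnack inequalities (Wang, 2011) bound the divergence between two heat kernels. Li & Li (2020) study the concavity of the ordinary entropy power on manifolds. Neither gives the growth rate for arbitrary clusters that (1) requires. The variable exponent in Appendix A.3 follows Gross (1975), and the infimum over a scale recalls Perelman (2002). To our knowledge, the functional (3) and its monotonicity are new.

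## 6. Discussion

Within the stated ranges, one pass over a taxonomy gives the radius needed to store it in high dimension. No manifold with the same Ricci lower bound improves on constant curvature at leading order.

The results have limits. The noise is Brownian, and radius is the resource being minimized, so numerical precision is not counted. Theorems 3.1 and 3.4 hold in every dimension, but the matching construction needs large $d$. The formula does not resolve costs much smaller than $\tau_o$. Retrieval uses the largest HAMN softmax weight, and we make no claim about the regularized iteration of Hao et al. We also do not claim that hyperbolic space is the only optimal geometry.

## A. The Entropy Power Inequality

### A.1. Standard heat flow estimates

Throughout this appendix, $\mathrm{Ric}\ge-(d-1)$ and $P_t=e^{t\Delta/d}$. We use four known facts.

**(F1)** $P_t1=1$, and $|\nabla P_tf|\le e^t\sup|\nabla f|$ for smooth bounded Lipschitz $f$ (Bakry et al., 2014).

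**(F2)** If $Y\sim\delta_xP_t$, then $\mathbb E\cosh\mathrm{dist}(p,Y)\le e^t\cosh\mathrm{dist}(p,x)$. This is Laplacian comparison combined with Itô's formula for the radial process (Hsu, 2002, §3.5).

**(F3)** The heat kernel is positive. For fixed $x$, the density of $\delta_xP_t$ is bounded, uniformly for $t$ in compact subsets of $(0,\infty)$ (Li & Yau, 1986, with volume comparison). For $s\le s_1$ and $r=\mathrm{dist}(p,y)$, the density of $q_s$ satisfies
$$-\log q_s(y)\le \frac{d\,r^2}{4s}+K_{d,s_1}(1+r)$$
(Cheeger & Yau, 1981; Davies & Mandouvalos, 1988).

**(F4)** If $0\le f\le1$ and $u=P_tf>0$, then
$$\frac1d|\nabla\log u|^2\le\frac2{\tau(t)}\log\frac1u.$$
This is Hamilton's estimate, in the form given by the reverse local logarithmic Sobolev inequality (Bakry et al., 2014, Theorem 5.5.2).

### A.2. Two lemmas

The first lemma is Theorem 2.2(iii) of Bakry, Bolley & Gentil (2017) when $A\ge0$. We repeat their argument to cover the variant we need when $A<0$.

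**Lemma A.1.** *Let $h>0$ be smooth, with $h$, $1/h$, $|\nabla h|$ and $\Delta h$ bounded, and $q_s(h)=1$. Put*
$$\mathcal E=\tfrac1d\,q_s(h\log h),\qquad J=\tfrac1{d^2}\,q_s(|\nabla h|^2/h),\qquad A=\tfrac1{d^2}\,q_s(\Delta h).$$
*With $A_+=\max(A,0)$ and $k=\sqrt{1+4A_+}$,*
$$e^{2\mathcal E}\le e^{(k^2+1)s/2}\Big(\cosh ks+(2J-2A_+-1)\frac{\sinh ks}k\Big).$$

*Proof.* For $0\le r\le s$, let $u_r=P_{s-r}h$ and $\psi(r)=d^{-2}q_r(|\nabla u_r|^2/u_r)$. Then $\psi$ is continuous, and
$$q_r(u_r)=1,\qquad \mathcal E=\int_0^s\psi,\qquad\psi(s)=J,\qquad d^{-2}q_r(u_r\Delta\log u_r)=A-\psi(r).$$
Bochner's formula and $\mathrm{Ric}\ge-d$ give
$$\Big(\partial_r+\frac\Delta d\Big)\frac{|\nabla u|^2}u\ \ge\ \frac2{d^2}\,u(\Delta\log u)^2-2\frac{|\nabla u|^2}u.$$
Both $|\nabla u|^2/u$ and the right side are bounded, by (F1) and $\Delta u_r=P_{s-r}\Delta h$. We may therefore integrate along Brownian motion by Itô's formula. With Cauchy–Schwarz, this gives, in the sense of distributions,
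$$\psi'\ge2(\psi-A)^2-2\psi\ge2(\psi-A_+)^2-2\psi.$$
The second inequality uses $\psi\ge0$.

Hence $z(r)=\exp\int_r^s(2\psi-2A_+-1)$ satisfies $z''\le k^2z$. It follows that $z'(r)\sinh(kr)/k-z(r)\cosh kr$ is nonincreasing. Comparing $r=0$ with $r=s$ yields
$$z(0)\le\cosh ks-z'(s)\frac{\sinh ks}k.$$
Finally, $z(0)=e^{2\mathcal E-(k^2+1)s/2}$ and $-z'(s)=2J-2A_+-1$. ∎

**Lemma A.2.** *The function $W$ is smooth up to the boundary $s=\log C$, and*
$$\partial_CW=\frac1{2\varsigma},\qquad\partial_sW=-\frac{k^2-1}4,\qquad W(C,\log C)=\tfrac12\log(C^2-1).$$
*The bracket in (3) is finite and bounded below, and it tends to $+\infty$ as $s\to0$. These statements are uniform for $t$ in compact subsets of $(0,\infty)$.*

*Proof.* The expression $\cosh ks+\sinh(ks)/k$ has positive derivative in $k>0$, so $k$ depends smoothly on $(C,s)$. Differentiating gives
$$\mathrm dC=k\varsigma\,(k\,\mathrm ds+s\,\mathrm dk)+\mathrm d\varsigma,\qquad \mathrm dW=\frac{k^2+1}4\,\mathrm ds+\frac{ks}2\,\mathrm dk+\frac{\mathrm d\varsigma}{2\varsigma}.$$
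Eliminating $\mathrm d\varsigma$ cancels $\mathrm dk$ and leaves the two stated derivatives. At $s=\log C$ we have $k=1$, which gives the boundary value.

Since $s\le\varsigma\le sC$, we have $ks\to\operatorname{arcosh}C$ as $s\to0$. Thus $sW(C,s)\to\frac14\operatorname{arcosh}^2C$, locally uniformly in $C$.

Let $Y\sim\mu P_t$. The function $x\mapsto\cosh\sqrt x$ is convex, so (F2) gives $\mathbb E\,\mathrm{dist}(p,Y)^2\le\operatorname{arcosh}^2(e^t\cosh R)$. By (F3),
$$0\le\tfrac1d\,\mathrm{KL}(\mu P_t\|q_s)\le\frac{\operatorname{arcosh}^2(e^t\cosh R)}{4s}+O(1).$$
The remaining claims follow because $C_0>\cosh R$. ∎

### A.3. Proof of Theorem 3.4

**Part 1.** Positivity follows from Lemma A.2. For the upper bound, take $s=t+\log C_0$ in (3) and use $\mathrm{KL}\ge0$.

**Part 2.** For every $s$,
$$\sum_j\pi_j\mathrm{KL}(\mu_jP_t\|q_s)=\mathrm{KL}(\mu P_t\|q_s)+I(U;Y).$$
Insert this in (3). An infimum of averages is at least the average of the infima.

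**Part 3.** Fix $0<t_0<t_1$. We replace the divergence by a smooth lower bound, prove monotonicity for that, and then optimize.

*Step 1: test functions.* Fix a nonconstant $f\in C_c^\infty(\mathcal M)$. For $t\in[t_0,t_1]$, let $g_t=P_{t_1-t}f$. The functions $g_t$, $|\nabla g_t|$ and $\Delta g_t$ are uniformly bounded. Also $g_t$ is nonconstant, because $P_{t_1-t}$ is injective on $L^2$ and $\Delta f\ne0$. The number $\bar f=(\mu P_t)(g_t)$ does not depend on $t$.

For $a\in\mathbb R$ and $0<s\le t+\log C_0$, define the $C^1$ functions
$$G(t,s,a)=\tfrac1d\big[a\bar f-\log q_s(e^{ag_t})\big],\qquad\Phi=W(C_0e^t,s)-G.$$
Let $\mathcal H^f(t)=\inf_{s,a}\Phi$. The variational formula $\mathrm{KL}(\nu\|q)=\sup_g[\nu(g)-\log q(e^g)]$ holds over bounded measurable $g$, and also over $g\in C_c^\infty$. It gives
$$\mathcal H^f(t)\ge\mathcal H_\mu(t),\qquad\inf_f\mathcal H^f(t_1)=\mathcal H_\mu(t_1).\tag{5}$$

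*Step 2: the infimum is attained.* Since $G\le\frac1d\mathrm{KL}(\mu P_t\|q_s)$, Lemma A.2 shows that $\Phi\to\infty$ as $s\to0$, uniformly in $t$ and $a$.

The measures $\mu P_t$ and $q_s$ have full support. Hence $\inf g_t<\bar f<\sup g_t$, and $G\to-\infty$ as $|a|\to\infty$. This is uniform on compact sets of $(t,s)$, because $G$ is continuous, concave in $a$, and zero at $a=0$.

The minimization is therefore confined to a compact set. So it is attained, and $\mathcal H^f$ is continuous.

*Step 3: a differential inequality.* Fix $t\in(t_0,t_1]$ and a minimizer $(s,a)$. Write $C=C_0e^t$, with $k$ and $\varsigma$ as in (2). Let $h=e^{ag_t}/q_s(e^{ag_t})$, with $\mathcal E,J,A$ as in Lemma A.1.

The condition $\partial_aG=0$ reads $\bar f=q_s(hg_t)$, so $G=\mathcal E$ at the minimizer. Direct differentiation gives
$$\partial_sG=-A,\qquad\partial_tG=d^{-2}q_s(h\Delta\log h)=A-J.$$
In particular, $\partial_s\Phi=A-(k^2-1)/4$.

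If $s<\log C$, this derivative vanishes. If $s=\log C$, it is nonpositive and $k=1$. In both cases $A_+=(k^2-1)/4$, so the parameter $k$ of (2) is the one in Lemma A.1. That lemma now reads
$$e^{-2\Phi}=e^{2\mathcal E-2W}\le\frac C{2\varsigma}+J-A_+-1.$$
On the other hand, Lemma A.2 gives
$$(\partial_t+\partial_s)\Phi=\frac C{2\varsigma}-A_++J.$$
Therefore $(\partial_t+\partial_s)\Phi\ge1+e^{-2\Phi}$.

For small $r>0$, the pair $(s-r,a)$ is admissible at time $t-r$. Consequently
$$\liminf_{r\downarrow0}\frac{\mathcal H^f(t)-\mathcal H^f(t-r)}r\ \ge\ 1+e^{-2\mathcal H^f(t)}.$$

*Step 4: integration.* By Step 3, the continuous function $e^{2\mathcal H^f(t)-2t}-\tau(t)$ has nonnegative lower left Dini derivative. It is therefore nondecreasing on $[t_0,t_1]$. Use the first relation in (5) at $t_0$, and take the infimum over $f$ at $t_1$. This gives
$$\mathcal N_\mu(t_1)-\tau(t_1)\ge\mathcal N_\mu(t_0)-\tau(t_0).$$
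The right side exceeds $-\tau(t_0)$. Letting $t_0\to0$ proves nonnegativity. ∎

## B. The Lower Bound

### B.1. Rounding the tolerances

The recursion (1) makes sense for any positive labels $\tau_v$.

**Lemma B.1.** *The root value $Q_o$ is nondecreasing and homogeneous of degree one in the labels. For $0<\eta\le1$, there is a tree $\hat T$ with the same leaves, of height $L\le\lambda/\eta$, whose labels $\hat\tau$ decrease away from the root and satisfy*
$$\hat\tau_{i\wedge j}\le\tau_{i\wedge j}\le e^\eta\hat\tau_{i\wedge j}\quad(i\ne j),\qquad e^{-\eta}Q_o\le\hat Q_o\le Q_o.$$
*Here $\hat Q$ solves (1) on $\hat T$, and each common ancestor is taken in its own tree.*

*Proof.* Homogeneity is immediate. With $a=(Q_w+\tau_v)_w$ and $n=d/2\ge1$, we have $Q_v=\|a\|_n-\tau_v$. This increases with each $Q_w$. Its derivative in $\tau_v$ is
$$\sum_w(a_w/\|a\|_n)^{n-1}-1\ \ge\ \sum_w(a_w/\|a\|_n)^{n}-1=0.$$

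Round each label down to the grid $e^{j\eta}\min_v\tau_v$, $j=0,1,\dots$. Then contract every edge between internal nodes with equal rounded labels. By (1), such a contraction preserves the root value. At most $1+(\lambda-1)/\eta\le\lambda/\eta$ grid values occur, which bounds the height. ∎

### B.2. From recall to information

**Lemma B.2.** *Assume $\mathrm{Ric}\ge-(d-1)$. Let $D_j$ be disjoint measurable sets with $P_t1_{D_j}\ge\delta>0$ on the support of $\mu_j$. Let $0<t'<t$. Draw $U$ from any law, and then $Y\sim\mu_UP_{t'}$. Then*
$$H(U\mid Y)\le\frac{\tau(t)}{\tau(t)-\tau(t')}\log\frac1\delta.$$

*Proof.* Put $v^j_r=-\log P_r1_{D_j}$, so that $\partial_rv^j=(\Delta v^j-|\nabla v^j|^2)/d$. By (F4), $(e^{2r}-1)v_r^j$ is a nonnegative supersolution of the heat equation. It therefore dominates the heat flow of its earlier values. On the support of $\mu_j$, this gives
$$P_{t'}v^j_{t-t'}\le\frac{e^{2t}-1}{e^{2(t-t')}-1}\,v_t^j\le\frac{\tau(t)}{\tau(t)-\tau(t')}\log\frac1\delta.$$
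Since $\sum_j\exp(-v^j_{t-t'})\le1$, Gibbs' inequality gives $H(U\mid Y)\le\mathbb E\,v^U_{t-t'}(Y)$. ∎

### B.3. Proof of Theorem 3.1

First let $c>0$, and rescale to $c=1$. Work on $\hat T$, and let $h(v)$ be the height of the subtree at $v$. Define $t_v$ by $\tau(t_v)=e^{-\eta}\hat\tau_v$. Put
$$Q'=e^{-\eta}\hat Q,\qquad\ell=\frac{\log(1/\delta)}{1-e^{-\eta}},\qquad\beta=e^{-2\ell/d}\le1.$$
We claim that each node $v$ has a probability measure $\mu_v$ on the memories below it with
$$\mathcal N_{\mu_v}(t)\ge\beta^{h(v)}\big(Q'_v+\tau(t)\big)\qquad\text{for all }t\ge t_v.\tag{6}$$
At a leaf, this holds for every $t>0$ by Theorem 3.4(3).

Let $v$ be internal, and let $\sigma$ be the noise level with $1-e^{-\sigma^2}=\hat\tau_v$. Leaves below different children of $v$ have hierarchical distance at least $\sigma$. For a child $w$, let $D_w$ be the set of cues $y$ with $\varrho(i,\phi_\sigma(y))<\sigma$ for some leaf $i$ below $w$. These sets are disjoint, because $\varrho$ is an ultrametric. By Lemma B.2, the child's identity has conditional entropy at most $\ell$ given a cue at time $t_v$.

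Let $\mu_v=\sum_w\pi_w\mu_w$, with $\pi_w$ proportional to $\mathcal N_{\mu_w}(t_v)^{d/2}$. Theorem 3.4(2), with $I\ge H(\pi)-\ell$, gives
$$\mathcal N_{\mu_v}(t_v)^{d/2}\ge e^{-\ell}\sum_w\mathcal N_{\mu_w}(t_v)^{d/2}.$$
The induction hypothesis applies to each child at time $t_v$. Together with (1), it proves (6) at $t=t_v$. Theorem 3.4(3) and $\beta\le1$ extend (6) to all later times.

Now apply (6) at the root, at the time with $\tau(t)=\tau_o$. Use Theorem 3.4(1) and let $C_0\downarrow\cosh R$. Since $L\le\lambda/\eta$ and $1-e^{-\eta}\ge\eta/2$,
$$S_c(R)+\tau_o\ge\exp\Big(-2\eta-\frac{4\lambda\log(1/\delta)}{\eta^2d}\Big)(Q_o+\tau_o).\tag{7}$$
If $\mathrm{Ric}\ge0$, then (7) holds for every $c>0$, and so at $c=0$ by continuity. The hypothesis on $\delta$ makes the exponent at least $-6\eta$. ∎

## C. The Construction

We prove Theorem 3.2. By scaling, assume $c\in\{0,1\}$. Take $\hat T$ from Lemma B.1, and note that $L\varepsilon\le\eta$ and $\varepsilon\le\eta$. For $d\ge d_0$, we have $\varepsilon\le1/2$ and $m:=d-L-1\ge d/2$.

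Throughout, $g$ is uniform on the unit sphere of $\mathbb R^d$. For each fixed unit vector $e$, spherical concentration gives
$$\Pr[|\langle g,e\rangle|>\varepsilon]\le2e^{-d\varepsilon^2/2}=2d^{-2}.\tag{8}$$

### C.1. Budgets

Put $\bar\tau=e^{6\eta}\hat\tau$ and $\bar Q=e^{6\eta}\hat Q$. Define $B_i=0$ at the leaves, and
$$B_v+\bar\tau_v=e^{4\varepsilon}\Big(\sum_w(B_w+\bar\tau_v)^{m/2}\Big)^{2/m}.\tag{9}$$

**Lemma C.1.** $B_o+\tau_o\le e^{14\eta}(Q_o+\tau_o)$.

*Proof.* Let $N_v$ count the leaves below $v$. We show by induction that
$$B_v+\tau\le e^{4\varepsilon h(v)}N_v^{2/m-2/d}(\bar Q_v+\tau)\qquad\text{for all }\tau\ge\bar\tau_v.$$
At a leaf this holds for every $\tau>0$. At an internal node, the case $\tau=\bar\tau_v$ follows from (9) and Hölder's inequality, which gives
$$\sum_wN_w^{1-m/d}(\bar Q_w+\bar\tau_v)^{m/2}\le N_v^{1-m/d}(\bar Q_v+\bar\tau_v)^{m/2}.$$
Larger $\tau$ follow because the prefactor is at least one.

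At the root, $4\varepsilon L\le4\eta$ and $(2/m-2/d)\log N\le8L/\sqrt d\le4\eta$. Also $\tau_o\le\bar\tau_o$ and $\bar Q_o+\bar\tau_o\le e^{6\eta}(Q_o+\tau_o)$. ∎

### C.2. Nested spheres

**Proposition C.2.** *There are vectors $\bar x_i\in\mathbb R^d$ with $|\bar x_i|^2=B_o$, and vectors $k_w\in\mathbb R^d$, with the following property. For each leaf $i$, with probability at least $1-L(4d^{-2}+3e^{-\varepsilon m/2})$ over $g$,*
$$\langle\bar x_i+\nu g,k_w\rangle>\langle\bar x_i+\nu g,k_{w'}\rangle$$
*for every edge $(v,w)$ on the path to $i$, every sibling $w'$ of $w$, and every $\nu\in[0,\sqrt{\bar\tau_v}]$.*

*Proof.* **Geometry.** Each node gets a subspace $E_v$, a centre $z_v\perp E_v$, and the sphere
$$\Omega_v=z_v+\{\zeta\in E_v:|\zeta|^2=B_v\}.$$
Start with $E_o=\mathbb R^d$ and $z_o=0$. For a child $w$ of $v$, we will choose a unit vector $u_w\in E_v$ and set
$$a_w=\sqrt{B_v-B_w},\qquad z_w=z_v+a_wu_w,\qquad E_w=E_v\cap u_w^\perp.$$
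Then $\Omega_w\subset\Omega_v$. If $u_w$ is uniform, a uniform point of $\Omega_w$ is uniform on $\Omega_v$. At a leaf, $\Omega_i$ is a single point, which we call $\bar x_i$.

Define an acute angle $\vartheta_w$, a key and a weight by
$$\sin^2\vartheta_w=\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{B_w+\bar\tau_v}{B_v+\bar\tau_v},\qquad k_w=\frac{u_w}{\cos\vartheta_w},\qquad V_w=(\sin\vartheta_w)^{\dim E_v-2}.$$
We have $\dim E_v-2\ge m$ and $\frac{1+\varepsilon}{1-\varepsilon}\le e^{3\varepsilon}$. So (9) gives $\sin^2\vartheta_w<1$ and $\sum_wV_w\le\gamma:=e^{-\varepsilon m/2}$.

**Interference.** For $x\in\Omega_v$, say that a child $w$ *interferes* with $(x,g)$ if $u_w$ lies within distance $\sin\vartheta_w$ of the plane spanned by the projections of $x$ and $g$ to $E_v$.

The squared distance from a uniform unit vector in $\mathbb R^n$ to a fixed plane has law $\mathrm{Beta}(\frac{n-2}2,1)$. Interference therefore has probability exactly $V_w$ when $u_w$ is uniform and independent of $(x,g)$. By rotation invariance, the same holds when $u_w$ is fixed and $x$ is uniform on $\Omega_v$.

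**Choosing the directions.** We work from the root down. Put $F_o=0$. For $x\in\Omega_w$, put
$$F_w(x)=F_v(x)+\sum_{w'\ne w}\Pr_g[w'\text{ interferes with }(x,g)],$$
where the sum runs over the siblings of $w$. Let $\bar F_w$ be the average of $F_w$ over $\Omega_w$. Choose the directions of the children of $v$ so that $\sum_wV_w\bar F_w$ is within $\gamma\min_wV_w$ of its infimum.

Fix one child $w$, and resample $u_w$ uniformly. Two groups of terms change. The term $V_w\bar F_w$ gets expectation at most $V_w(\bar F_v+\gamma)$. The terms recording interference by $w$ get total expectation $\sum_{w'\ne w}V_{w'}V_w\le\gamma V_w$. All terms are nonnegative, so near-minimality forces
$$\bar F_w\le\bar F_v+3\gamma.$$
This holds for every child. Hence $F_i(\bar x_i)\le3L\gamma$ for every leaf.

**Correct look-ups.** Fix a leaf $i$. By the last bound and (8), the following holds with the stated probability. For each edge $(v,w)$ on the path to $i$, no sibling of $w$ interferes with $(\bar x_i,g)$, and
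$$|\langle g,u_w\rangle|\le\varepsilon,\qquad|\langle g,\bar x_i-z_w\rangle|\le\varepsilon\sqrt{B_w}.$$
Write $\tau=\bar\tau_v$, take $\nu\le\sqrt\tau$, and let $y$ be the projection of $\bar x_i+\nu g$ to $E_v$.

The part of $y$ orthogonal to $u_w$ has squared length at most $(1+\varepsilon)(B_w+\tau)$. Its component along $u_w$ is at least $a_w-\varepsilon\sqrt\tau$. This is positive, since $a_w^2\ge4\varepsilon\tau$ by (9). Its square is at least $(1-\varepsilon)a_w^2-\varepsilon\tau$. Therefore
$$\sin^2\angle(y,u_w)\le\frac{(1+\varepsilon)(B_w+\tau)}{(1+\varepsilon)(B_w+\tau)+(1-\varepsilon)a_w^2-\varepsilon\tau}\le\sin^2\vartheta_w,$$
and so $\langle y,k_w\rangle\ge|y|>0$. A sibling that does not interfere has $\langle y,k_{w'}\rangle<|y|$. All these keys lie in $E_v$, so the projection does not change their scores. ∎

### C.3. Brownian cues

For $c=1$, store leaf $i$ at the point $x_i=(\sqrt{1+B_o},\bar x_i)$ of the hyperboloid, and write a cue as $Y=(Y_0,\bar Y)$. For $c=0$, let $x_i=\bar x_i$ and $\bar Y=Y$. In both cases $S_c(R)=B_o$.

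**Lemma C.3.** *Let $Y$ be a cue for $x_i$ at any level $\sigma$. Let $\tau=1-e^{-\sigma^2}$ if $c=1$, and $\tau=\sigma^2$ if $c=0$. Then $\bar Y$ is a positive multiple of $\bar x_i+\nu g$, where $g$ is uniform, $\nu\ge0$, and*
$$\Pr[\nu^2>e^{5\eta}\tau]=O(\varepsilon)$$
*with an absolute constant.*

*Proof.* For $c=0$, $\nu^2/\tau$ has law $\chi_d^2/d$, and Chebyshev's inequality suffices.

Let $c=1$ and $t=\sigma^2/2$. The cue lies at a random distance $\rho_t$ from $x_i$, in an independent uniform direction. Write this direction as the parallel transport of $g$ from the origin. With $g_\parallel=\langle g,\bar x_i\rangle/|\bar x_i|$,
$$\frac{\bar Y}{\cosh\rho_t}=\Big(1+g_\parallel\tanh\rho_t\tanh\frac R2\Big)\bar x_i+(\tanh\rho_t)\,g.$$
So $\nu\le\tanh\rho_t/(1-|g_\parallel|)$. By (8) and $(1-\varepsilon)^{-2}\le e^{4\eta}$, it remains to show that $\tanh^2\rho_t\le(1+\eta)\tau$ with probability $1-O(\varepsilon)$.

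This is automatic if $(1+\eta)\tau\ge1$. We may therefore assume $t\le\frac12\log(2/\eta)\le\log d$.

The process $e^{-r}\cosh\rho_r$ is a martingale. Since $\frac1d\Delta\sinh^2\rho=2+2(1+\frac1d)\sinh^2\rho$,
$$\mathbb E\sinh^2\rho_r=\tfrac d{d+1}\big(e^{2(1+1/d)r}-1\big)\le e^{2r+2r/d}\,\tau(r).$$
For $Z=\cosh\rho_t-1$, it follows that
$$e^{-t}\,\mathbb EZ=1-e^{-t}\ge\frac\tau2,\qquad e^{-2t}\operatorname{Var}Z=\frac2d\int_0^te^{-2r}\,\mathbb E\sinh^2\rho_r\,\mathrm dr\le\frac{2t\tau e^{2t/d}}d.$$
Using $t/\tau\le t+\frac12$ and $\eta^2\ge\varepsilon$, Chebyshev's inequality gives
$$\Pr[Z>(1+\eta)\mathbb EZ]=O\Big(\frac{\log d}{\eta^2d}\Big)=O(\varepsilon).$$
Finally, $\tanh^2\rho_t=\varphi(Z)$ with $\varphi(z)=1-(1+z)^{-2}$. This function is increasing and concave, with $\varphi(0)=0$ and $\varphi(\mathbb EZ)=\tau$. Hence $Z\le(1+\eta)\mathbb EZ$ implies $\tanh^2\rho_t\le(1+\eta)\tau$. ∎

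### C.4. Proof of Theorem 3.2

Lemma C.1 gives the radius bound. To retrieve, start at the root of $\hat T$ and repeatedly move to the child that maximizes $\langle\bar Y,k_w\rangle$.

For $c=0$, each step is a look-up by definition. For $c=1$, let $b=\max_w|k_w|$ and use the keys
$$\tilde k_w=\Big(\sqrt{1+b^2},\ k_w,\ \sqrt{b^2-|k_w|^2}\Big)\in\mathbb H_1^{d+1}.$$
Then $-\cosh\mathrm{dist}(Y,\tilde k_w)=-\sqrt{1+b^2}\,Y_0+\langle\bar Y,k_w\rangle$, so the HAMN look-up selects the same child.

Fix a leaf $i$ and a noise level $\sigma$, with $\tau$ as in Lemma C.3. With probability $1-O(\varepsilon)$, both the event of Proposition C.2 and the bound $\nu^2\le e^{5\eta}\tau$ hold. The former event is uniform in $\nu$, so the dependence of $\nu$ on $g$ causes no difficulty.

Suppose that both hold and the cascade returns $j\ne i$. Its first wrong step is at the common ancestor $i\wedge j$ in $\hat T$. Proposition C.2 and Lemma B.1 then give
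$$e^{5\eta}\tau\ge\nu^2>\bar\tau_{i\wedge j}\ge e^{5\eta}\tau_{i\wedge j}.$$
Thus $\sigma>\sigma_{i\wedge j}=\varrho(i,j)$, which is the recall condition. ∎
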